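# An MM Algorithm for Group Lasso Below the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent majorize-minimize (MM) algorithm for the group lasso performs one weighted ridge regression per iteration, and in experiments it is almost unaffected by the conditioning of the design. We ask how few such regressions provably suffice on an arbitrary design. At high accuracy the benchmark is the square-root iteration count of interior-point methods. We show that sparsity of the solution allows a polynomially smaller count. With $n$ observations and $J$ groups, suppose that at most $s\le\min(n,J)$ groups are active or within a relative margin $\sigma$ of being active. Then accuracy $\varepsilon$ is reached after

$$\widetilde O\big(\sigma^{-2/3}\min(n,J)^{1/3}s^{1/6}\big)\,\ln(2/\varepsilon)$$

regressions. No condition number, restricted eigenvalue or coherence enters the bound. On every design, the margin condition holds once the penalty weights are randomly perturbed at relative scale $\sigma$, with $s$ of the order of the expected model size. Under the same perturbation we prove a local linear rate for the original MM algorithm that is free of the condition number.

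**Keywords:** group selection, majorization-minimization (MM), interior-point methods, iteration complexity, randomized lasso

## 1 Introduction

The group lasso selects groups of predictors in a linear model. Given a response $y\in\mathbb R^n\setminus\{0\}$ and a design $Z=[Z_1,\dots,Z_J]$ with sphered blocks, $Z_j^\top Z_j=I_{p_j}$, it minimizes

$$f(\theta)=\tfrac12\|y-Z\theta\|^2+\sum_{j=1}^J\alpha_j\|\theta_j\|. \tag{1}$$

The usual weights are $\alpha_j=n\lambda\sqrt{p_j}$. We allow any $\alpha_j>0$.

The article *A Fast MM Algorithm for Group Lasso*, cited below as FMM, solves (1) by a sequence of reweighted ridge regressions. Its experiments show little dependence on conditioning, but its convergence theorem gives no rate. We measure cost in the corresponding unit. A **solve** is one linear system with matrix

$$I+\sum_j Z_jD_jZ_j^\top,$$

where each $D_j$ is a nonnegative multiple of the identity plus a positive semidefinite matrix of rank at most one. This covers the systems of FMM and the Newton systems of barrier methods. Arithmetic is exact.

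Earlier guarantees fall into three classes.

- **High accuracy on any design.** Barrier methods need $\widetilde O(\sqrt J)\ln(1/\varepsilon)$ solves (Nesterov and Nemirovskii, 1994). For linear programs, Lee and Sidford (2014) replace the number of constraints by the rank. Smaller exponents are known for unit-capacity flows (Mądry, 2013; Kathuria et al., 2020). If all subproblems have $s$-sparse solutions, the sampling scheme of Clarkson (1995) combined with a barrier method gives $\widetilde O(s^2)$ solves.
- **Low accuracy on any design.** For sums of norms and related regressions, the dimension exponent drops to $1/3$ at a cost polynomial in $1/\varepsilon$ (Chin et al., 2013; Ene and Vladu, 2019; Jambulapati et al., 2022; Manoj and Patel, 2026).
- **Bounds that depend on the design or the scale.** Reweighted least squares converges linearly under a null space property (Kümmerle et al., 2021). First-order rates, including the $O(1/T^3)$ rate of Ouyang (2026), depend polynomially on the size of the solution.

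Our main result, Theorem 3.1, combines the dimension exponent $1/3$ with logarithmic dependence on accuracy, at the price of a factor $s^{1/6}$. For a fixed margin and $J\ge n$, the count $n^{1/3}s^{1/6}$ is below $\sqrt n$ whenever $s\ll n$. It is also below $s^2$ when $s\gg n^{2/11}$, and below $s$ itself when $s\gg n^{2/5}$. To our knowledge, no earlier high-accuracy bound achieves this on arbitrary designs.

The main new step is Lemma 3.1. For a barrier with an exponential tail, a margin **at the solution alone** forces the barrier parameter to be $O(s)$ **along the whole central path**. The path can then be followed in stages of length $1/\sqrt s$, and each stage costs about $(n/s)^{1/3}$ solves.

Several tools are borrowed. Spliced penalty functions appear in Ben-Tal and Zibulevsky (1997), weight floors in Christiano et al. (2011), and path following with a composite term in Tran-Dinh et al. (2014). Our surrogates are minimized by the method of Carmon et al. (2020).

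Section 2 recalls the auxiliary formulation. Section 3 develops the algorithm, Section 4 treats random weights, and Section 5 concludes. Proofs are in the supplementary sections. Throughout, $c$ and $C$ denote absolute constants, $\|v\|_M^2=v^\top Mv$, and $\widetilde O$ hides logarithmic factors that do not involve $\varepsilon$.

## 2 Auxiliary Variables

Write $P_j=Z_jZ_j^\top$ and $Q_j=P_j/\alpha_j^2$. Define

$$t_j(r)=1-r^\top Q_jr,\qquad \mathcal K=\{r:t_j(r)\ge0\text{ for all }j\},\qquad d(r)=y^\top r-\tfrac12\|r\|^2 .$$

By standard duality, the optimal residual $\hat r$ is the projection of $y$ onto $\mathcal K$, and $d(r)\le d(\hat r)=\min f$ on $\mathcal K$. Active groups have $t_j(\hat r)=0$. For $0<\sigma\le1$, our measure of sparsity is

$$s(\sigma)=\max\big\{1,\ \#\{j:t_j(\hat r)<\sigma\}\big\}.$$

Following FMM, for $\gamma\in\mathbb R_+^J$ let

$$G=\Big(I+\sum_j\gamma_jP_j\Big)^{-1},\qquad g(\gamma)=y^\top Gy+\sum_j\alpha_j^2\gamma_j,\qquad \theta_j(\gamma)=\gamma_jZ_j^\top Gy .$$

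Minimizers of the convex function $g$ correspond to solutions of (1) through $\hat\gamma_j=\|\hat\theta_j\|/\alpha_j$. The arithmetic-geometric mean inequality and an expansion of the square give, for every $r$,

$$f(\theta(\gamma))\le\tfrac12g(\gamma)=d(r)+\tfrac12\|y-G^{-1}r\|_G^2+\tfrac12\sum_j\alpha_j^2\gamma_jt_j(r). \tag{2}$$

The weight rule of FMM activates at most one new group per iteration. Started from zero, that algorithm therefore needs at least as many iterations as there are active groups.

We use two published results. The first combines the acceleration theorem of Carmon et al. (2020) with their trust-region implementation of the ball oracle.

**Proposition 2.1 (Carmon et al., 2020).** *Let $M\succ0$, and let $H$ be twice continuously differentiable on $\mathbb R^n$ with $M\preceq\nabla^2H\preceq\Lambda M$. Suppose that $\nabla^2H(z)\preceq C\nabla^2H(z')$ whenever $\|z-z'\|_M\le b$. Given $R$ and a point within $M$-distance $R$ of the minimizer, a point within distance $R/20$ can be computed with*

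$$(1+R/b)^{2/3}\,\mathrm{polylog}\big(\Lambda(2+R/b)\big)$$

*gradient evaluations and linear systems. Their matrices are $M$ or $\nabla^2H(z)+\beta M$ with $\beta\ge0$.*

The second is the basic property of self-concordant functions.

**Proposition 2.2 (Nesterov and Nemirovskii, 1994).** *Let $U$ be a strictly convex quadratic plus a sum of terms $-\ln t_j$. If $r\in\operatorname{dom}U$ and $u=\|z-r\|_{\nabla^2U(r)}<1$, then $z\in\operatorname{dom}U$ and*

$$(1-u)^2\,\nabla^2U(r)\preceq\nabla^2U(z)\preceq(1-u)^{-2}\,\nabla^2U(r).$$

## 3 Barrier MM Algorithm

### 3.1 A Sparse Central Path

A **floor** is a matrix

$$W=w_0I+\sum_jw_jQ_j,\qquad w_0,\dots,w_J\ge0,$$

such that $Q_j\preceq W$ for every $j$. Its **mass** is $m=w_0\|y\|^2+\sum_{j\ge1}w_j$. For example, $W=\sum_jQ_j$ has mass $J$. Every $r\in\mathcal K$ with $\|r\|\le\|y\|$ satisfies $r^\top Wr\le m$.

Fix $s\ge s(\sigma)$. Enlarging $W$ if necessary, assume $m\ge s$. Put

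$$\rho=\frac sm,\qquad \delta=\frac{\sigma}{4\ln 2J},\qquad b=\delta\sqrt\rho,\qquad x_j(r)=\frac{t_j(r)}\delta .$$

Note that $b\le\delta<1/2$. Our barrier is the convex, decreasing, twice continuously differentiable function

$$\psi(x)=\begin{cases}1-\ln x,&0<x\le1,\\ e^{1-x},&x\ge1.\end{cases}$$

For $\mu>0$, let $r_\mu$ minimize

$$F_\mu(r)=\frac{\|r-y\|^2}{2\mu}+\frac\rho2\,r^\top Wr+\sum_j\psi(x_j(r)),$$

and let $\|\cdot\|_\mu$ be the norm defined by $\nabla^2F_\mu(r_\mu)$. With $\nu_j(r)=-\psi'(x_j(r))$, stationarity reads

$$y=(1+\mu\rho w_0)\,r_\mu+\sum_j\gamma_j(r_\mu)P_jr_\mu,\qquad 
\gamma_j(r):=\frac{\mu}{\alpha_j^2}\Big(\rho w_j+\frac{2\nu_j(r)}\delta\Big). \tag{3}$$

Thus $r_\mu$ is a weighted ridge residual, and $\|r_\mu\|\le\|y\|$.

**Lemma 3.1 (Sparsity of the Path).** *For every $\mu>0$,*

$$\sum_jx_j(r_\mu)\,\nu_j(r_\mu)\le5s
\qquad\text{and}\qquad
\Big\|\frac{dr_\mu}{d\ln\mu}\Big\|_\mu\le\sqrt{6s}.$$

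For the ordinary logarithmic barrier, the first sum would equal $J$.

### 3.2 Constructing the MM Step

The exponential tail shortens the path, but it gives Newton's method little warning of a group that is about to become active. We therefore majorize only the terms of groups that are already near their boundary, and keep the others in the surrogate.

For those other groups we need a version of $\psi$ that is finite everywhere. Let $\tilde\psi=\psi$ on $[1/4,\infty)$, and extend it to a twice continuously differentiable function by setting $\tilde\psi''(x)=16e^{x-1/4}$ for $x<1/4$.

**Lemma 3.2 (Stable Hessian).** *The function $\phi(v)=\tilde\psi\big((1-\|v\|^2)/\delta\big)$ satisfies $0\preceq\nabla^2\phi\preceq C\delta^{-2}I$. Moreover, $\nabla^2\ph(v)\preceq C\,\nabla^2\phi(v')$ whenever $\|v-v'\|\le\delta$.*

Call $r$ **centered at $\mu$** if $\|r-r_\mu\|_\mu\le b/200$. A **stage** starts from a point $r^{(0)}$ centered at $\mu$ and moves to

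$$\mu'=\mu e^{-\omega},\qquad \omega=\frac1{250\sqrt s}.$$

Call group $j$ *near* if $x_j(r^{(0)})\le1/2$, and *far* otherwise. Define

$$U(r)=\frac{\|r-y\|^2}{2\mu'}+\frac\rho2r^\top Wr-\sum_{j\text{ near}}\ln t_j(r),\qquad 
V(r)=\sum_{j\text{ far}}\tilde\psi(x_j(r)),$$

and $M=\nabla^2U(r^{(0)})$. The surrogate and the MM map are

$$H(z,r)=U(r)+\nabla U(r)^\top(z-r)+\|z-r\|_M^2+V(z),\qquad T(r)=\operatorname*{argmin}_zH(z,r).$$

By Proposition 2.2, $H(\cdot,r)$ majorizes $U+V$ when $z$ and $r$ lie in the ball $\mathcal B=\{z:\|z-r^{(0)}\|_M\le0.1\}$.

Since $Q_j\preceq W\preceq M/\rho$, Lemma 3.2 gives

$$2M\preceq\nabla_z^2H=2M+\nabla^2V\preceq\Lambda M,\qquad \Lambda:=CJ/b^2. \tag{4}$$

It also shows that $H(\cdot,r)$ satisfies the stability hypothesis of Proposition 2.1 with radius $b$.

Let $R_i=0.7^i/50$. We obtain $r^{(i+1)}$ by applying Proposition 2.1 to $H(\cdot,r^{(i)})$, starting from $r^{(i)}$ with $R=1.6R_i$.

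**Lemma 3.3 (One Stage).** *For all $i$, $\|r^{(i)}-r_{\mu'}\|_M\le R_i$. Each MM step uses $b^{-2/3}\,\mathrm{polylog}(J/b)$ solves, and $r^{(i)}$ is centered at $\mu'$ once $R_i\le b/(200\sqrt\Lambda)$.*

### 3.3 Floor Weights

The inequality $P_j\preceq I$, on which the majorization of FMM rests, gives the floor $I/\alpha_{\min}^2$, where $\alpha_{\min}=\min_j\alpha_j$. Its mass grows as $\lambda$ decreases. The next lemma gives a floor whose mass depends only on $n$. It is a block version of the algorithm of Cohen et al. (2019), related to the block Lewis weights used by Manoj and Patel (2026).

**Lemma 3.4 (Light Floor).** *For $\eta\in(0,1)$, a randomized procedure with $O(\ln(2J)\ln(2J/\eta))$ solves returns, with probability at least $1-\eta$, a floor of mass at most $17n$.*

### 3.4 Convergence

The stages are assembled in Algorithm A.1.

**Theorem 3.1 (Main Result).** *Let $y$, $Z$ and $\alpha$ be arbitrary, and let $\sigma\in(0,1]$, $\varepsilon\in(0,1)$ and $s=s(\sigma)$. Given a floor of mass $m$, a deterministic algorithm that does not need to know $s$ returns $\theta$ and $r\in\mathcal K$ with*

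$$f(\theta)-\min f\le f(\theta)-d(r)\le\varepsilon\|y\|^2 .$$

*The number of solves is at most*

$$C\,\sigma^{-2/3}\,(m+s)^{1/3}\,s^{1/6}\;\ln^C\!\Big(\frac{(2+m)J}{\sigma}\Big)\;\ln\frac2\varepsilon .$$

*One may take $m=J$, or $m\le17n$ by Lemma 3.4.*

Apart from the value of $s(\sigma)$, the bound depends on neither the entries of $Z$ nor $\lambda$. The solution need not be unique, and its nonzero coefficients may be arbitrarily small.

## 4 Random Penalty Weights

### 4.1 Margin and Exact Selection

For some designs, many inactive groups are almost active, so $s(\sigma)$ far exceeds the model size. Randomizing the weights, as in Meinshausen and Bühlmann (2010), removes this possibility.

**Assumption 4.1 (Random Weights).** *The data $(y,Z)$ and nominal weights $\alpha_j^0>0$ are fixed, and $\alpha_j=\alpha_j^0e^{\xi_j}$. The $\xi_j$ are independent with density $e^{-|x|/\sigma}/(2\sigma)$, where $\sigma\le1/4$.*

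The results of this section concern problem (1) with these perturbed weights. Let $\mathcal A$ be its active set, and put

$$k=\max(1,\mathbb E|\mathcal A|),\qquad \Gamma=\mathbb E\sum_j\hat\gamma_j .$$

The next lemma uses a leave-one-out argument in the style of Mulmuley et al. (1987) and Kelner and Spielman (2006).

**Lemma 4.1 (Automatic Margin).** *Under Assumption 4.1:*

1. *Almost surely the solution is unique and the vectors $P_j\hat r$, $j\in\mathcal A$, are linearly independent. Hence $k\le\min(n,J)$.*
2. *$\mathbb E\,s(\sigma)\le1+ek$ and $\mathbb E|\mathcal A|\le e\Gamma/\sigma$.*
3. *Let $\eta\in(0,1)$ and $\zeta=\eta\sigma/(8k)$. With probability at least $1-\eta/2$, every active group has $\hat\gamma_j>\zeta$ and every inactive group has $\|Z_j^\top\hat r\|\le e^{-\zeta}\alpha_j$.*

**Corollary 4.1.** *Under Assumption 4.1, with probability at least $1-\eta$, accuracy $\varepsilon\|y\|^2$ is reached after*

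$$\widetilde O\big(\eta^{-1/2}\sigma^{-2/3}\min(n,J)^{1/3}k^{1/6}\big)\,\ln(2/\varepsilon)$$

*solves. The same bound, with $\ln(2+\|y\|/\alpha_{\min})$ in place of $\ln(2/\varepsilon)$, suffices to determine $\mathcal A$ exactly.*

### 4.2 Local Rate of the Auxiliary MM Algorithm

FMM suggests that $g$ stays well behaved near its minimizer on poorly conditioned designs, and leaves the local rate open. Under random weights this is true for every design.

**Theorem 4.1 (Local Rate).** *Under Assumption 4.1, the following holds with probability at least $1-\eta$. From any starting point, the exact iterates of FMM with optimal weights converge to $\hat\gamma$, and for all large $t$,*

$$g(\gamma^{(t+1)})-g(\hat\gamma)\le\left(1-\frac{c\,\eta\sigma}{k\ln\big(2+\Gamma/(\eta\sigma)\big)}\right)\big(g(\gamma^{(t)})-g(\hat\gamma)\big).$$

## 5 Conclusions

A sparse group-lasso solution with a margin can be computed to high accuracy with polynomially fewer linear systems than the interior-point bound, whatever the design. A small random change of the penalty weights supplies the margin.

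The result counts exact solves, and we make no claim about running time in practice. The gain vanishes when $s$ is comparable to $\min(n,J)$. We do not know whether the exponent $1/6$ is optimal, or whether random weights also allow a gain for dense solutions.

## References

*A Fast MM Algorithm for Group Lasso.* Manuscript with supplementary materials. Cited as FMM.

Ben-Tal, A. and Zibulevsky, M. (1997). Penalty/barrier multiplier methods for convex programming problems. *SIAM Journal on Optimization*, 7.

Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y. T., Sidford, A., and Tian, K. (2020). Acceleration with a ball optimization oracle. *NeurIPS*.

Chin, H. H., Mądry, A., Miller, G. L., and Peng, R. (2013). Runtime guarantees for regression problems. *ITCS*.

Christiano, P., Kelner, J. A., Mądry, A., Spielman, D. A., and Teng, S.-H. (2011). Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *STOC*.

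Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42.

Cohen, M. B., Cousins, B., Lee, Y. T., and Yang, X. (2019). A near-optimal algorithm for approximating the John ellipsoid. *COLT*.

Ene, A. and Vladu, A. (2019). Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. arXiv:1902.06391.

Jambulapati, A., Liu, Y. P., and Sidford, A. (2022). Improved iteration complexities for overconstrained $p$-norm regression. *STOC*.

Kathuria, T., Liu, Y. P., and Sidford, A. (2020). Unit capacity maxflow in almost $O(m^{4/3})$ time. *FOCS*.

Kelner, J. A. and Spielman, D. A. (2006). A randomized polynomial-time simplex algorithm for linear programming. *STOC*.

Kümmerle, C., Mayrink Verdun, C., and Stöger, D. (2021). Iteratively reweighted least squares for basis pursuit with global linear convergence rate. *NeurIPS*.

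Lee, Y. T. and Sidford, A. (2014). Path finding methods for linear programming. *FOCS*.

Mądry, A. (2013). Navigating central path with electrical flows: from flows to matchings, and back. *FOCS*.

Manoj, N. S. and Patel, K. K. (2026). Distributionally robust linear regression with block Lewis weights. arXiv:2607.00252.

Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *Journal of the Royal Statistical Society, Series B*, 72.

Mulmuley, K., Vazirani, U. V., and Vazirani, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica*, 7.

Nesterov, Y. and Nemirovskii, A. (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.

Ouyang, Y. (2026). An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314.

Tran-Dinh, Q., Kyrillidis, A., and Cevher, V. (2014). An inexact proximal path-following algorithm for constrained convex minimization. *SIAM Journal on Optimization*, 24.

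---

# Supplementary Materials

## A Barrier MM Algorithm

**Algorithm A.1:** Minimizing $f(\theta)$ via barrier MM

**Input:** $y,Z,\alpha,\sigma,\varepsilon$, a number $s\ge s(\sigma)$, and a floor of mass $m\ge s$.

1. Set $r=0$ and $\mu=\Lambda(200/b)^2\|y\|^2$.
2. While $\mu>\varepsilon\|y\|^2/(30s)$, run a stage from $r$ until $R_i\le b/(200\sqrt\Lambda)$. Then set $r\leftarrow r^{(i)}$ and $\mu\leftarrow\mu'$.
3. Continue the MM steps of the last stage until $R_i\le c_0\varepsilon b$, where $c_0$ is a small absolute constant. Set $r\leftarrow r^{(i)}$.
4. Compute $\gamma=\gamma(r)$ from (3). Return $\theta(\gamma)$ and $r$.

## B Proof of Path Sparsity

*Proof of Lemma 3.1.* Write $r=r_\mu$, evaluate $t_j,x_j,\nu_j$ at $r$, and put $\hat t_j=t_j(\hat r)$. Stationarity is

$$\frac{r-y}\mu+\rho Wr+\sum_j\frac{2\nu_j}\delta Q_jr=0. \tag{B.1}$$

Take the inner product with $r-\hat r$, and use the inequalities

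$$(r-y)^\top(r-\hat r)\ge0,\qquad r^\top W(r-\hat r)\ge-\frac m4,\qquad 2r^\top Q_j(r-\hat r)\ge\hat t_j-t_j .$$

The first holds because $r\in\mathcal K$ and $\hat r$ is the projection of $y$ onto $\mathcal K$. The second follows from completing the square and $\hat r^\top W\hat r\le m$. The third is convexity of $r^\top Q_jr$. We obtain

$$\sum_j\frac{\nu_j}\delta(\hat t_j-t_j)\le\frac s4. \tag{B.2}$$

Split the groups into three classes.

- **Groups with $\hat t_j<\sigma$.** There are at most $s$ of them, and $x_j\nu_j\le1$ always.
- **Other groups with $t_j>\sigma/2$.** Here $x_j>2\ln2J>1$, so $x_j\nu_j=x_je^{1-x_j}\le2e^{-x_j/2}\le1/J$.
- **The remaining groups.** These have $\hat t_j-t_j\ge t_j$, so their terms in (B.2) are at least $x_j\nu_j$.

The first two classes contribute at most $s+1$ to $\sum_jx_j\nu_j$, and their terms in (B.2) are at least $-x_j\nu_j$. The third class therefore contributes at most $s/4+s+1$. The total is at most $5s$.

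For the second claim, the implicit function theorem shows that the path is continuously differentiable. Let $v=dr_\mu/d\ln\mu$. Differentiating (B.1) gives

$$\nabla^2F_\mu(r)\,v=\frac{r-y}{\mu}=-\rho Wr-\sum_j\psi'(x_j)\nabla x_j,$$

where

$$\nabla^2F_\mu(r)=\frac I\mu+\rho W+\sum_j\Big(\psi''(x_j)\nabla x_j\nabla x_j^\top+\frac{2\nu_j}\delta Q_j\Big). \tag{B.3}$$

Take the inner product with $v$ and apply the Cauchy-Schwarz inequality:

$$\|v\|_\mu^2\le\Big(\rho\,r^\top Wr+\sum_j\frac{\psi'(x_j)^2}{\psi''(x_j)}\Big)^{1/2}\|v\|_\mu .$$

Now $\rho\,r^\top Wr\le s$, and $\psi'(x)^2/\psi''(x)=\min(1,e^{1-x})\le-x\psi'(x)$. Hence the expression in parentheses is at most $6s$. □

## C Proof of the MM Step

*Proof of Lemma 3.2.* Put $x=(1-\|v\|^2)/\delta$ and $N=-\tilde\psi'$. Then

$$\nabla^2\phi(v)=\frac{2N(x)}\delta I+\frac{4\tilde\psi''(x)}{\delta^2}vv^\top .$$

Inspection of the three pieces of $\tilde\psi$ shows that

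$$0<N\le20,\qquad 0<\tilde\psi''\le\min(16,4N),$$

and that $\ln N$ and $\ln\tilde\psi''$ are $8$-Lipschitz.

If $\|v\|\ge2$, then $x\le-3\|v\|^2/(4\delta)$ and $N(x)\ge4$. The rank-one term has norm at most $(256/3)|x|e^{-|x|}/\delta\le32/\delta$. Thus $8I/\delta\preceq\nabla^2\phi\preceq72I/\delta$, which proves both claims in this region.

If $\|v\|\le3$, the upper bound is immediate. If also $\|v'\|\le3$ and $\|v-v'\|\le\delta$, then $x$ changes by at most $6$. So $N$ and $\tilde\psi''$ change by bounded factors. Moreover, $vv^\top\preceq2v'v'^\top+2\delta^2I$, and the resulting extra term $8\tilde\psi''I\preceq32NI$ is dominated by a constant times the first term of the Hessian.

Two points at distance at most $\delta$ lie in a common one of these two regions, so the lemma follows. □

We will use the following consequence of $Q_j\preceq W$. If $r\in\mathcal K$ and $u\le1$, then

$$\rho\,\Delta^\top W\Delta\le(ub)^2\quad\Longrightarrow\quad|x_j(r+\Delta)-x_j(r)|\le3u\ \text{ for all }j. \tag{C.1}$$

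Indeed, $\|Z_j^\top\Delta\|\le u\delta\alpha_j$ and $\|Z_j^\top r\|\le\alpha_j$.

*Proof of Lemma 3.3.* Consider the arc $\{r_a:\mu'\le a\le\mu\}$. By Lemma 3.1, its length in the local norms is at most $\omega\sqrt{6s}<0.01$.

**The classification persists.** By (C.1), $|x_j(r^{(0)})-x_j(r_\mu)|\le0.015$. Since $\psi''(x)=x^{-2}$ for $x\le1$, (B.3) shows that the variation of $\ln\min(x_j,1)$ along the arc is at most its length. So, throughout the arc,

$$x_j\le0.53\ \text{ for near groups},\qquad x_j\ge0.47\ \text{ for far groups}. \tag{C.2}$$

Consequently $U+V$ and $F_{\mu'}$ differ by a constant in a neighborhood of $r^*:=r_{\mu'}$. It follows that $T(r^*)=r^*$. It also follows from (C.2) that $\nabla^2U(r_a)\preceq e^\omega\nabla^2F_a(r_a)$ on the arc.

**The target is close.** Proposition 2.2, applied at $r_\mu$, gives $r^{(0)}\in\operatorname{dom}U$ and $\|r_\mu-r^{(0)}\|_M\le0.004$. Applied at $r^{(0)}$, it gives

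$$0.81M\preceq\nabla^2U\preceq1.24M\quad\text{on }\mathcal B. \tag{C.3}$$

As long as the arc stays in $\mathcal B$, its $M$-length is at most $0.01e^{\omega/2}/0.9<0.012$. Hence it never leaves $\mathcal B$, and $\|r^*-r^{(0)}\|_M\le R_0$.

**The MM map contracts.** The map $T$ is $r\mapsto r-(2M)^{-1}\nabla U(r)$ followed by the proximal map of the convex function $V$ in the metric $2M$. By (C.3), the first map is $0.6$-Lipschitz on $\mathcal B$ in the $M$-norm. The second is nonexpansive.

Suppose $\|r^{(i)}-r^*\|_M\le R_i$. Then $r^{(i)}\in\mathcal B$, so $\|T(r^{(i)})-r^*\|_M\le0.6R_i$ and $\|T(r^{(i)})-r^{(i)}\|_M\le1.6R_i$. Proposition 2.1 now gives

$$\|r^{(i+1)}-r^*\|_M\le0.6R_i+0.08R_i\le R_{i+1}.$$

**Cost and centering.** Since $1.6R_i<1$, Proposition 2.1 and (4) give the stated cost. Up to a positive factor, each matrix used has the form required of a solve. The rank-one term of a near group comes only from $M$, and that of a far group only from $\nabla^2V$.

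Finally, $\nabla^2F_{\mu'}(r^*)\preceq\Lambda M$ by (4) and (C.3). So $\|r^{(i)}-r^*\|_{\mu'}\le\sqrt\Lambda\,R_i$, which proves the centering claim. □

## D Derivation of the Floor Weights

*Proof of Lemma 3.4.* For $w\in\mathbb R_+^J$, put

$$W(w)=\frac{I}{\|y\|^2}+\sum_jw_jQ_j,\qquad \ell_j(w)=\operatorname{tr}\big(Q_jW(w)^{-1}\big).$$

Then $Q_j\preceq\ell_j(w)W(w)$ and $\sum_jw_j\ell_j(w)\le n$.

For $q\ne0$, the function $1/(q^\top W(w)^{-1}q)=\min\{z^\top W(w)z:q^\top z=1\}$ is positive and concave in $w$. So $q^\top W(w)^{-1}q$ is log-convex. Each $\ell_j$ is a sum of such functions and is therefore log-convex.

One solve produces $z\sim\mathcal N(0,W(w)^{-1})$: apply $W(w)^{-1}$ to

$$\frac{u_0}{\|y\|}+\sum_j\frac{\sqrt{w_j}}{\alpha_j}Z_ju_j,$$

where the $u_j$ are independent standard Gaussian vectors. By Bernstein's inequality, the average of $K$ independent copies of $z^\top Q_jz$ is within a factor $2$ of $\ell_j(w)$ with probability at least $1-2e^{-cK}$.

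Start from $w_j^{(1)}=n/J$. For $t=1,\dots,L$ with $L=\lceil\ln2J\rceil$, compute such estimates $\tilde\ell_j^{(t)}$ at $w^{(t)}$ and set $w_j^{(t+1)}=w_j^{(t)}\tilde\ell_j^{(t)}$. With $K=C\ln(2J/\eta)$, all estimates are within a factor $2$ with probability at least $1-\eta$. On that event, $\sum_jw_j^{(t)}\le2n$ for every $t$.

Let $\bar w$ be the average of $w^{(1)},\dots,w^{(L)}$. By log-convexity and telescoping,

$$\ln\ell_j(\bar w)\le\ln2+\frac1L\ln\frac{w_j^{(L+1)}}{w_j^{(1)}}\le\ln2+1 .$$

Thus $2e\,W(\bar w)$ is a floor, with mass at most $2e(1+2n)\le17n$. □

## E Proof of Convergence

*Proof of Theorem 3.1.* First suppose that $s\ge s(\sigma)$ is given, and scale the floor so that $m\ge s$.

**Initialization.** Let $\mu$ be as in Step 1. The inner product of (B.1) with $r_\mu$ gives

$$r_\mu^\top\Big(\frac I\mu+\rho W\Big)r_\mu\le\frac{\|y\|^2}\mu=\frac{(b/200)^2}\Lambda .$$

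Since $x_j(0)=1/\delta>2$, (C.1) gives $x_j(r_\mu)>1$ for all $j$. Lemma 3.2 then yields $\nabla^2F_\mu(r_\mu)\preceq\Lambda(I/\mu+\rho W)$. So $0$ is centered at $\mu$, and Lemma 3.3 applies to every stage by induction.

**The gap on the path.** Now let $\mu$ be the final value, and write $\gamma^\mu=\gamma(r_\mu)$. We have $\mu\rho w_0\le\mu s/\|y\|^2\le1$. By (2), (3) and Lemma 3.1,

$$\begin{aligned}
\tfrac12g(\gamma^\mu)-d(r_\mu)
&\le\tfrac12(\mu\rho w_0)^2\|y\|^2+\frac{\mu\rho}2\sum_{j\ge1}w_j+\mu\sum_jx_j\nu_j\\
&\le\frac{\mu\rho m}2+5\mu s\le\frac{\varepsilon\|y\|^2}5 .
\end{aligned}$$

In particular, $g(\gamma^\mu)\le2\|y\|^2$.

**The computed point.** The output satisfies $\|r-r_\mu\|_M\le c_0\varepsilon b$. We compare $\nu_j(r)$ with $\nu_j(r_\mu)$.

- For far groups, (C.1) and (C.2) give $x_j(r)\ge0.4$ and $|\ln\nu_j(r)-\ln\nu_j(r_\mu)|\le Cc_0\varepsilon$.
- For near groups, $0<x_j<1$ at both points, so $\nu_j=\delta/t_j$ at both. Since $\nabla\ln t_j\,(\nabla\ln t_j)^\top\preceq\nabla^2U\preceq1.24M$ on $\mathcal B$, the same bound holds.

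Hence $r\in\mathcal K$, and $\gamma(r)$ is within a factor $e^{Cc_0\varepsilon}$ of $\gamma^\mu$ in each coordinate. It follows from the definition of $g$ that $g(\gamma(r))\le e^{Cc_0\varepsilon}g(\gamma^\mu)$.

Also, $M\succeq I/\mu$ gives $\|r-r_\mu\|\le c_0\varepsilon\|y\|$, so $|d(r)-d(r_\mu)|\le Cc_0\varepsilon\|y\|^2$. For small $c_0$, (2) now yields $f(\theta)-d(r)\le\varepsilon\|y\|^2$.

**Counting solves.** There are $O\big(\sqrt s\,\ln(Js/(b\varepsilon))\big)$ stages, each with $O(\ln(J/b))$ MM steps. Step 3 adds $O(\ln(2/\varepsilon))$ steps. By Lemma 3.3, each step costs

$$b^{-2/3}\,\mathrm{polylog}(J/b)=\delta^{-2/3}(m/s)^{1/3}\,\mathrm{polylog}(J/b)$$

solves. Multiplying gives the stated bound.

**Unknown sparsity.** Try $s=1,2,4,\dots$. Abandon a run if it exceeds the budget for its value of $s$ or if a step is undefined. Accept its output if $r\in\mathcal K$ and $f(\theta)-d(r)\le\varepsilon\|y\|^2$. Accepted outputs are correct by weak duality, and the first $s\ge s(\sigma)$ succeeds. The budgets grow geometrically, so the total changes by a constant factor. □

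## F Proofs for Random Weights

*Proof of Lemma 4.1.* Let $\hat r_{-j}$ be the optimal residual with group $j$ deleted, and put $\varphi_j=\|Z_j^\top\hat r_{-j}\|$. This quantity is independent of $\alpha_j$, so $\varphi_j\ne\alpha_j$ almost surely.

If $\varphi_j<\alpha_j$, then $\hat r=\hat r_{-j}$ and $\hat\theta_j=0$ in every solution. If $\varphi_j>\alpha_j$, then $\hat\theta_j\ne0$ in every solution, because $\hat r_{-j}\notin\mathcal K$. So all solutions have the same support $\mathcal A=\{j:\varphi_j>\alpha_j\}$.

Solutions correspond to representations $y-\hat r=\sum_{j\in\mathcal A}\gamma_jP_j\hat r$ with $\gamma\ge0$. A linear dependence among these vectors would give a representation with smaller support. This proves part 1.

Shifting the Laplace density by $u\ge0$ changes it by a factor of at most $e^{u/\sigma}$. Therefore

$$\mathbb P(\alpha_j<e^u\varphi_j)\le e^{u/\sigma}\,\mathbb P(j\in\mathcal A),\qquad 
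\mathbb P(\alpha_j<e^{-u}\varphi_j)\ge e^{-u/\sigma}\,\mathbb P(j\in\mathcal A). \tag{F.1}$$

If $t_j(\hat r)<\sigma$, then $\varphi_j\ge\|Z_j^\top\hat r\|>\sqrt{1-\sigma}\,\alpha_j\ge e^{-\sigma}\alpha_j$. The first inequality in (F.1) thus gives $\mathbb E\,s(\sigma)\le1+ek$.

Next, $\hat r$ and $\hat r_{-j}$ are the projections of $y-Z_j\hat\theta_j$ and $y$ onto the dual feasible set without group $j$. Projections are nonexpansive, so $\varphi_j-\alpha_j\le\|\hat\theta_j\|$. This gives

$$\hat\gamma_j\ge\ln(\varphi_j/\alpha_j)\qquad\text{for }j\in\mathcal A. \tag{F.2}$$

By (F.1) and (F.2), $\mathbb P(j\in\mathcal A)\le e\,\mathbb P(\hat\gamma_j>\sigma)\le e\,\mathbb E\hat\gamma_j/\sigma$. This completes part 2.

By (F.1), the probability that $|\ln(\varphi_j/\alpha_j)|\le\zeta$ for some $j$ is at most $2k\sinh(\zeta/\sigma)\le\eta/2$. Together with (F.2), this proves part 3. □

*Proof of Corollary 4.1.* By Markov's inequality, $s(\sigma)\le16k/\eta$ except with probability $\eta/4$. Use the floor $\sum_jQ_j$ if $J\le n$, and otherwise Lemma 3.4 with failure probability $\eta/4$. Since $k\le\min(n,J)$, Theorem 3.1 gives the first claim.

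For the second, strong concavity of $d$ gives $\|r-\hat r\|^2\le2\varepsilon\|y\|^2$. Put $\zeta_0=\eta\sigma/(8J)\le\zeta$, and choose $\varepsilon$ so that $\|r-\hat r\|\le\zeta_0\alpha_{\min}/5$. On the event of Lemma 4.1(3), the active groups are exactly those with $\|Z_j^\top r\|>(1-\zeta_0/4)\alpha_j$. □

*Proof of Theorem 4.1.* Let $\gamma$ be the current iterate, $\gamma^+$ the next one, and $\tau_j=\|Z_j^\top Gy\|$, so that $\partial_jg=\alpha_j^2-\tau_j^2$.

**Descent.** For a probability vector $\pi$ of majorization weights, the surrogate of FMM at $\gamma+\Delta$ can be rearranged as

$$g(\gamma)+\sum_j\Big[(\alpha_j^2-\tau_j^2)\Delta_j+\frac{\tau_j^2\Delta_j^2}{\gamma_j+\Delta_j+\pi_j}\Big],$$

with $0/0=0$. The algorithm minimizes this over both $\pi$ and $\Delta$.

Let $i$ maximize $\tau_i-\alpha_i$, and put all of $\pi$ on $i$. Take $\Delta_j=\gamma_j(\tau_j/\alpha_j-1)$, and add $(\tau_i/\alpha_i-1)_+$ to $\Delta_i$. Substitution gives

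$$g(\gamma)-g(\gamma^+)\ge\sum_j\gamma_j(\tau_j-\alpha_j)^2+\max_j(\tau_j-\alpha_j)_+^2. \tag{F.3}$$

The iterates are bounded because $g$ is coercive, and the right side of (F.3) tends to zero. Every limit point therefore satisfies the optimality conditions and equals $\hat\gamma$.

**Local expansion.** Let $\Sigma$ be the $\mathcal A\times\mathcal A$ block of $\nabla^2g(\hat\gamma)$. It equals $2B^\top GB$, where $B$ has columns $P_j\hat r$, so it is positive definite by Lemma 4.1(1). Put

$$D=\operatorname{diag}\big(\hat\gamma_j/(2\alpha_j^2)\big)_{j\in\mathcal A},\qquad v=(\gamma-\hat\gamma)_{\mathcal A},\qquad \hat\tau_j=\|Z_j^\top\hat r\| .$$

Up to errors $o\big(\|v\|^2+\sum_{j\notin\mathcal A}\gamma_j\big)$, we have

$$\begin{aligned}
g(\gamma)-g(\hat\gamma)&=\tfrac12v^\top\Sigma v+\sum_{j\notin\mathcal A}\gamma_j(\alpha_j^2-\hat\tau_j^2),\\
\sum_j\gamma_j(\tau_j-\alpha_j)^2&=\tfrac12v^\top\Sigma D\Sigma v+\sum_{j\notin\mathcal A}\gamma_j(\alpha_j-\hat\tau_j)^2 .
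\end{aligned}$$

Let $X=\operatorname{tr}(D^{-1}\Sigma^{-1})$, so that $\Sigma D\Sigma\succeq\Sigma/X$. (If $\mathcal A$ is empty, read $1/X=\infty$.) On the event of Lemma 4.1(3), $(\alpha_j-\hat\tau_j)/(\alpha_j+\hat\tau_j)\ge\zeta/3$ for $j\notin\mathcal A$. By (F.3), each sufficiently late iteration removes at least a fraction $\frac12\min(1/X,\zeta/3)$ of the gap.

**Bounding $X$.** By strict complementarity and the implicit function theorem, $\partial\hat\gamma_j/\partial\xi_j=-2\alpha_j^2(\Sigma^{-1})_{jj}$ for $j\in\mathcal A$. So, on the same event,

$$X=-\sum_j\frac{\partial\chi_j}{\partial\xi_j},\qquad \chi_j:=\ln\max(1,\hat\gamma_j/\zeta).$$

The function $\chi_j$ is nonincreasing in $\xi_j$, because $\alpha_j^2$ multiplies $\gamma_j$ in $g$. Applying Fatou's lemma to its difference quotients and shifting the density gives $\mathbb E[-\partial\chi_j/\partial\xi_j]\le\mathbb E\chi_j/\sigma$. By Jensen's inequality,

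$$\mathbb E\sum_j\chi_j\le\mathbb E\sum_{j\in\mathcal A}\ln\Big(1+\frac{\hat\gamma_j}\zeta\Big)\le k\ln\Big(1+\frac{8\Gamma}{\eta\sigma}\Big).$$

By Markov's inequality, outside a further event of probability $\eta/2$,

$$X\le\frac{2k}{\eta\sigma}\ln\Big(1+\frac{8\Gamma}{\eta\sigma}\Big).$$

Substituting this bound and $\zeta=\eta\sigma/(8k)$ into the contraction estimate proves the theorem. □
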